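# Consistent bias bounds and efficient confidence intervals under recurrent power-law Fourier tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-bound confidence intervals for a density, or a density-weighted conditional mean, require an estimate of how fast a Fourier transform decays. Schennach's consistency theorem supplies one in dimension one, for functions with finitely many jumps in a derivative of integer order. We work in any dimension $d$ with the tail integral of the modulus of the transform. We assume that its upper envelope is asymptotically a power law $Au^{-s}$, nearly attained between $u$ and $u^m$ for some $m$. With $A$, $m$ and the real exponent $s$ all unknown, we estimate $A$ consistently and $s$ with error $o_p(1/\ln n)$. Under moment and continuity conditions, this gives intervals that are asymptotically valid at each fixed function, with length asymptotic to an explicit constant times $n^{-s/(2s+d)}$. For densities, no equal-tailed interval valid on this class has a smaller constant throughout it. If the envelope is attained only up to an unknown factor, a second estimator retains validity and the rate. If gaps longer than polynomial are allowed, no interval of level above one half has both properties over a range of exponents.

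## 1 Introduction

A kernel estimator tuned for accuracy typically has a bias as large as its standard deviation, so the usual normal interval around it undercovers. Undersmoothing restores coverage at the price of a slower rate. When a smoothness class is known, one can instead add the largest possible bias to the margin of error (Donoho (1994), Armstrong and Kolesár (2018, 2020)). Without further restrictions, however, the data cannot supply that class (Low (1997)).

Schennach (2015, 2020) found a setting in which they can. (Our descriptions and statement numbers follow the 2015 working paper.) She considers a function on the line whose derivative of some integer order $r-1\ge1$ has bounded variation and is absolutely continuous apart from a finite, nonzero number of jumps. Her Theorem 1 estimates an envelope $A'|\xi|^{-r}$ of its Fourier transform $\phi$. The result is a consistent estimator $\hat b$ of a bias bound, and an interval
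$$\hat f(x)\pm(\hat b+z\hat\sigma)$$
that needs no undersmoothing. Because $r$ is an integer, its estimator is eventually exact. Her Section 4 observes that this argument fails for real exponents and suggests that a safety margin may then be needed. The difficulty is that the bound is a power of the bandwidth, so an error of $1/\ln n$ in the exponent already changes it by a constant factor.

We replace the pointwise envelope by the tail integral $\Psi(u)=(2\pi)^{-d}\int_{|\xi|>u}|\phi|$. Our main condition is that the maximum of $w^s\Psi(w)$ over $u\le w\le u^m$ tends to a limit $A>0$ as $u\to\infty$. None of $A$, $s$ and $m$ is known. We prove the following.

1. The bias bound can be estimated with relative error tending to zero, for every real $s>0$ and in every dimension, with no safety margin (Theorem 1). The condition contains Schennach's class.
2. Under moment and continuity conditions, the resulting interval has an explicit asymptotic length of order $n^{-s/(2s+d)}$ (Theorem 3). For densities, its constant is the best that an equal-tailed interval can achieve throughout the class (Theorem 4).
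3. If the maximum above merely stays between two unknown positive constants, a second interval is valid and has the same rate (Theorems 2 and 3). Comparable results for self-similar functions either take such constants as known or lose a diverging factor.
4. If $[u,u^m]$ is replaced by any monotone window that is not polynomially bounded, valid rate-optimal density intervals of level above one half do not exist over any range of exponents (Theorem 5).

The gain is visible already for the triangular density. There $\xi^2|\phi(\xi)|=4\sin^2(\xi/2)$. An envelope must use the peak value 4, whereas the tail integral uses the mean value 2, so the bias bound is halved.

As in Schennach's work, coverage is asymptotic at each fixed distribution. Corollary 1 gives a uniform version for densities when $m$ is known. The constructions are designed for the asymptotic theory, and we make no claim about their performance in small samples.

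Section 2 moves from oracle bounds to their estimation, then to intervals and their optimality. Section 3 compares the results with earlier work. Sections 4 and 5 contain extensions and examples. The proofs are in the Appendix.

## 2 Main results

### 2.1 Notation and definitions

Let $X\in\mathbb R^d$ have density $f_X$ and let $Y$ be real. We study
$$f(y)=E[Y|X=y]\,f_X(y)$$
at a fixed point $x$. Its Fourier transform is $\phi(\xi)=E[Ye^{i\xi\cdot X}]$. Density estimation is the case $Y=1$.

**Assumption 1** *The pairs $(Y_j,X_j)$ are iid, $E[Y^2]<\infty$, and $\phi$ is integrable.*

We use the bounded continuous version of $f$. For a kernel $K$ with Fourier transform $\kappa$, put $\hat\phi(\xi)=n^{-1}\sum_jY_je^{i\xi\cdot X_j}$ and
$$\hat f_h(y)=\frac1{nh^d}\sum_{j=1}^nY_jK\Big(\frac{y-X_j}h\Big)=(2\pi)^{-d}\int\kappa(h\xi)\hat\phi(\xi)e^{-i\xi\cdot y}d\xi .$$
Let $\omega$ be the volume of the unit ball divided by $(2\pi)^d$. For $s>0$ and a positive integer $m$, define
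$$\Psi(u)=(2\pi)^{-d}\int_{|\xi|>u}|\phi(\xi)|\,d\xi,\qquad g(t)=\ln\Psi(e^t)+st,\qquad G_m(t)=\max_{t\le t'\le mt}g(t').$$

**Definition 1** *For $A,s>0$, write $f\in\mathcal F^s_A$ if, for some $m$, $G_m(t)\to\ln A$ as $t\to\infty$. Write $f\in\mathcal G^s$ if, for some $m$, $G_m$ is bounded on $[1,\infty)$.*

Thus $\mathcal F_A^s\subset\mathcal G^s$, and $\limsup_{u\to\infty} u^s\Psi(u)=A$ on $\mathcal F^s_A$. The case $m=1$ of $\mathcal F^s_A$ is $u^s\Psi(u)\to A$, for which there is a simple primitive condition.

**Lemma 1** *Let $d=1$ and $s>0$. Suppose that $\xi^{s+1}\phi(\xi)=\int e^{i\xi y}\mu(dy)+o(1)$ as $\xi\to+\infty$, where $\mu$ is a finite complex measure with at least one atom. Let its atoms have masses $a_j$ and locations $x_j$. Then*
$$\bar A=\lim_{u\to\infty}\frac1u\int_0^u\Big|\sum_ja_je^{i\xi x_j}\Big|d\xi$$
*exists and is positive, and $u^s\Psi(u)\to\bar A/(\pi s)$.*

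By integration by parts, the lemma covers Schennach's class with $s=r-1$. More generally, it applies whenever the weak derivative $f^{(r-1)}$ has bounded variation and at least one jump. Infinitely many jumps and a singular continuous component are allowed.

### 2.2 "Oracle" bias bounds

**Assumption 2** *The function $\kappa$ is integrable, is a nonincreasing function of $|\xi|$, and equals one near the origin.*

Then $\kappa(\xi)=\nu((|\xi|,\infty))$ almost everywhere, for a probability measure $\nu$ supported away from zero. Put $c_\kappa(s)=\int w^{-s}\nu(dw)$.

**Lemma 2** *Under Assumptions 1 and 2,*
$$\sup_y|E\hat f_h(y)-f(y)|\le b(h):=(2\pi)^{-d}\int(1-\kappa(h\xi))|\phi(\xi)|d\xi=\int\Psi(w/h)\,\nu(dw).\tag{1}$$
*If $f\in\mathcal F_A^s$, then $b(h)\le(1+o(1))Ac_\kappa(s)h^s$ as $h\to0$, with equality if $u^s\Psi(u)\to A$.*

Schennach bounds $b(h)$ further by substituting an envelope $A'|\xi|^{-r}$ for $|\phi|$. On her class, $Ac_\kappa(s)h^s$ is asymptotically equal to $b(h)$ itself, which is the fraction $\bar A/A'\le1$ of her bound. The fraction is below one whenever there are at least two jumps, since the trigonometric sum then has nonconstant modulus.

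### 2.3 Feasible bias bounds

Let $\bar\xi_n=n^{1/(4d)}$ and
$$\hat\Psi(u)=(2\pi)^{-d}\int_{u<|\xi|\le\bar\xi_n}|\hat\phi(\xi)|\,d\xi .$$
Let $T$ be the largest $t\in[1,\frac12\ln\bar\xi_n]$ with $\hat\Psi(e^t)\ge n^{-1/8}$. For a closed interval $J\subset(0,T]$, put
$$Q(c,J)=\min_{t\in J}\frac{c-\ln\hat\Psi(e^t)}t .$$
This is the largest $q$ for which the line $c-qt$ stays above the estimated log tail on $J$. The estimator has four steps.

1. Compute the rough exponent $\tilde s=Q(0,[T^{3/4},T])$.
2. On $[0,T^{1/2}]$, set $\hat g(t)=\ln\hat\Psi(e^t)+\tilde st$. For $t\le T^{1/2}/m$, set $\hat G_m(t)=\max_{[t,mt]}\hat g$. Let $\hat a=\max_{[T^{1/4},T^{1/2}]}\hat g$ and $\hat A=e^{\hat a}$.
3. For positive integers $m,k$, set
$$\hat s_m=Q(\hat a,[T/m,T]),\qquad \hat D_{m,k}=\max_{k\le t\le T^{1/2}/m}|\hat G_m(t)-\hat a|.$$
If the range of $t$ is nonempty and $\hat D_{m,k}\le1$, let $I_{m,k}$ be the closed interval with center $\hat s_m$ and radius $(m\hat D_{m,k}+1/k)/T$. Otherwise let $I_{m,k}=\mathbb R$.
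4. Take the largest $N\le n$ for which $\bigcap_{m,k\le N}I_{m,k}$ is nonempty. Let $\hat s$ be the point of this intersection nearest to $\tilde s$.

Here and below, if a construction is undefined or returns a nonpositive exponent, both estimates are set to one.

**Theorem 1** *Under Assumption 1, for all $A,s>0$ and every $f\in\mathcal F^s_A$,*
$$\hat A\xrightarrow{p}A,\qquad(\hat s-s)\ln n\xrightarrow{p}0 .$$

Consequently $\hat Ac_\kappa(\hat s)h^{\hat s}$ estimates the oracle bound with relative error $o_p(1)$ whenever $|\ln h|=O(\ln n)$. On Schennach's class, rounding $\hat s+1$ recovers $r$ with probability approaching one.

The reasoning is as follows. The rough exponent is too inaccurate for extrapolation, but it is accurate enough to reveal $g$ on the shorter range $[0,T^{1/2}]$. That range determines $A$. It also shows how closely the envelope is reached in windows $[t,mt]$, which gives an error bar for each candidate $\hat s_m$. Every fixed error bar eventually contains $s$, including those built on a wrong value of $m$. Some are arbitrarily short relative to $1/T$. Intersecting them delivers that accuracy without identifying which ones they are.

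On the larger class $\mathcal G^s$ we use a conservative estimator. Put $\hat l_m=\min_{1\le t\le T^{1/2}/m}\hat G_m(t)$, let $\check m$ be the smallest $m\le T^{1/2}$ with $\hat l_m\ge-m$, and set
$$\check A=\exp\Big(1+\max_{[0,T^{1/2}]}\hat g\Big),\qquad\check s=Q\big(\hat l_{\check m}-1,[T/\check m,T]\big).$$

**Theorem 2** *Under Assumption 1, for every $s>0$ and $f\in\mathcal G^s$ there is a $C<\infty$ such that, with probability approaching one,*
$$\Psi(u)\le\check Au^{-\check s}\ \text{ for all }u\ge1,\qquad|\ln\check A|\le C,\qquad0\le s-\check s\le C/\ln n .$$

### 2.4 Inference

**Assumption 3** *The function $v(y)=E[Y^2|X=y]f_X(y)$ is bounded, and is continuous and positive at $x$. For some $\epsilon>0$, $E[|Y|^{2+\epsilon}|X=y]f_X(y)$ is bounded.*

For densities satisfying Assumption 1, this says only that $f(x)>0$. Let $\hat v$ be any positive consistent estimator of $v(x)$. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. We call a sequence of intervals $[L_n,R_n]$ *valid* at $f$ if it has equal-tailed coverage:
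$$\limsup_nP[L_n>f(x)]\le\alpha/2,\qquad\limsup_nP[R_n<f(x)]\le\alpha/2 .$$

Theorem 1 also lets the data choose the kernel and the bandwidth. Let $K_s$ be the kernel with transform $\kappa_s(\xi)=\min\{1,|\xi|^{-s-d}\}$, and define
$$h_n(A,s,v)=\left(\frac{d^2(2s+d)\,\omega z^2v}{2s^2(s+d)A^2n}\right)^{1/(2s+d)},\qquad\ell_n(A,s,v)=\frac{2(s+d)}d\,A\,h_n(A,s,v)^s.\tag{2}$$
Compute $(\hat A,\hat s,\hat v)$ from a pilot sample consisting of the first $\lfloor n/\ln n\rfloor$ observations. From the remaining observations, compute the kernel estimate at $x$ with kernel $K_{\hat s}$ and bandwidth $h_n(\hat A,\hat s,\hat v)$. Let $\hat{\mathcal I}$ be the interval with this center and length $\ell_n(\hat A,\hat s,\hat v)$. Its half-length is the estimated bias bound plus $z$ standard errors. Define $\check{\mathcal I}$ in the same way from $(\check A,\check s,\hat v)$.

**Theorem 3** *Let Assumptions 1 and 3 hold.*

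*(i) Let $f\in\mathcal F^s_A$, let $\kappa$ satisfy Assumption 2, and let $h$ be deterministic with $nh^d\to\infty$ and $h=O(n^{-1/(2s+d)})$. Then, without sample splitting, the following interval is valid:*
$$\hat f_h(x)\pm\big(\hat Ac_\kappa(\hat s)h^{\hat s}+z\hat\sigma\big),\qquad\hat\sigma^2=\hat v\|K\|_2^2/(nh^d).$$

*(ii) If $f\in\mathcal F^s_A$, then $\hat{\mathcal I}$ is valid and has length $(1+o_p(1))\,\ell_n(A,s,v(x))$.*

*(iii) If $f\in\mathcal G^s$, then $\check{\mathcal I}$ is valid and has length $O_p(n^{-s/(2s+d)})$.*

**Corollary 1** *Fix $m$, $M>1$ and a bounded function $\varepsilon(t)\to0$. Consider the densities with $A,s,f(x)\in[1/M,M]$ and $|G_m(t)-\ln A|\le\varepsilon(t)$ for all $t\ge1$. If $\hat s_m$ replaces $\hat s$ and $\hat v$ is uniformly consistent, then Theorem 1 and Theorem 3(ii) hold uniformly over these densities.*

### 2.5 Optimality

The next two results concern densities with $f(x)>0$. Competing intervals are required to cover only at each fixed density, not uniformly.

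**Theorem 4** *Fix $A,s>0$, $\lambda\ge1$ and $\eta\in(0,1)$. Suppose that $[L_n,R_n]$ is valid at every density with*
$$A\le\liminf_{u\to\infty}u^s\Psi(u)\le\limsup_{u\to\infty}u^s\Psi(u)\le\lambda A .$$
*Then there is a density $f$ with $\Psi(u)=Au^{-s}$ for all large $u$ such that*
$$\limsup_nP_f\Big[R_n-L_n>(1-\eta)\lambda^{d/(2s+d)}\ell_n(A,s,f(x))\Big]>0 .$$
*For $\lambda=1$, the hypothesis and the conclusion can both be restricted to densities sharing one particular modulus $|\phi|$, which depends on $A,s,\eta$ and $d$.*

With $\lambda=1$, no interval valid on $\mathcal F^s_A$ has length at most $(1-\eta)\ell_n$ with probability approaching one throughout that class. Thus $\hat{\mathcal I}$ attains the best constant available to someone who knows $A$ and $s$. With $\lambda>1$, the theorem shows that this constant must be given up if validity is wanted on $\mathcal G^s$, which is why two estimators are needed. The theorem does not rule out shorter intervals that are valid only on a smaller class, such as Schennach's.

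The polynomial windows in Definition 1 cannot be lengthened.

**Theorem 5** *Let $\Gamma$ be nondecreasing with $\Gamma(t)\ge t$. Fix $A>0$, $\alpha<1/2$ and a nonempty open interval $\mathcal S\subset(0,\infty)$. Consider the densities for which, for some $s\in\mathcal S$,*
$$\max_{t\le t'\le\Gamma(t)}g(t')\to\ln A\quad\text{as }t\to\infty .$$
*There are intervals with $\liminf_nP_f[L_n\le f(x)\le R_n]\ge1-\alpha$ and $R_n-L_n=O_p(n^{-s/(2s+d)})$ at each of these densities if and only if $\limsup_{t\to\infty}\Gamma(t)/t<\infty$.*

## 3 Discussion

Apart from Schennach's, the closest work concerns self-similar functions (Picard and Tribouley (2000), Giné and Nickl (2010), Bull (2012), Chernozhukov, Chetverikov, and Kato (2014), Armstrong (2021)). The class $\mathcal G^s$ is a Fourier counterpart of Bull's condition, which asks for a wavelet coefficient of nearly maximal order between levels $j$ and $\rho j$. Bull locates the exponent to within $O(1/\ln n)$ by comparing coarse and fine scales, and we borrow that idea. The necessity half of Theorem 5 is modeled on his Theorem 3.5, which concerns bands in white noise when the window ratios tend to infinity.

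The rate-exact bands of Bull and of Armstrong take the self-similarity constants as inputs, and their widths are optimal up to a constant factor. When those constants are left unspecified, as in Giné and Nickl (2010), the width acquires a diverging factor. Here no such constant is supplied and no factor is lost in the rate. On $\mathcal F^s_A$, the error in the exponent falls to $o_p(1/\ln n)$, so nothing is lost in the constant either.

Those papers obtain uniform coverage for bands, so our results do not contain theirs. Armstrong proves that uniform coverage rules out adaptation to the self-similarity constant. Theorem 3(iii) and Corollary 3 below show that, for intervals with coverage at each fixed function, the rate can be kept. The factor $\lambda^{d/(2s+d)}$ in Theorem 4 is a counterpart of his penalty that survives under this weaker requirement. Hoffmann and Nickl (2011, Corollary 1) obtain coverage at each fixed function without self-similarity, but for two given exponents and a known radius.

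The matching of a linear procedure with a least favorable pair is due to Donoho (1994); see also Armstrong and Kolesár (2018). Our lower bound places such pairs, for infinitely many sample sizes, in the phase of a single characteristic function. The intersection rule in Step 4 descends from Lepski (1990) and Goldenshluger and Nemirovski (1997). Working through countably many hypotheses at a fixed distribution is in the spirit of Dembo and Peres (1994).

## 4 Extensions

Conditional means are handled by treating the responses $Y$ and $1$ separately. We mark the corresponding quantities by subscripts and write $\hat b=\hat Ac_\kappa(\hat s)h^{\hat s}$.

**Corollary 2** *Suppose that the conditions of Theorem 3(i) hold for both responses, with a common kernel and bandwidth but possibly different $(A,s)$. Let $\hat V$ be consistent for $\mathrm{Var}[Y|X=x]>0$. Put $\hat\rho=\hat f_{Y,h}(x)/\hat f_{1,h}(x)$ and $\hat\sigma^2=\hat V\hat f_{1,h}(x)\|K\|_2^2/(nh^d)$. Then*
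$$\hat\rho\pm\big(\hat b_Y+|\hat\rho|\,\hat b_1+z\hat\sigma\big)/\hat f_{1,h}(x)$$
*is a valid interval for $E[Y|X=x]$.*

The bound (1) ignores cancellation between frequencies. The same method applies to the actual worst-case bias over any set $\mathcal X\ni x$. Let $\kappa$ satisfy Assumption 2 and vanish outside the unit ball, and put
$$\beta(u)=\sup_{h\le1/u}\ \sup_{\mathcal X}|E\hat f_h-f|,\qquad\hat\beta(u)=\sup_{1/\bar\xi_n\le h\le1/u}\ \sup_{\mathcal X}|\hat f_h-\hat f_{1/\bar\xi_n}| .$$

**Corollary 3** *Replace $(\Psi,\hat\Psi)$ by $(\beta,\hat\beta)$ in Definition 1 and Section 2.3. Then Theorems 1 and 2 still hold, with integrability of $\phi$ weakened to boundedness and continuity of $f$. If $f\in\mathcal G^s$ in this sense and Assumption 3 holds, compute $(\check A,\check s,\hat v)$ from the pilot sample and $\hat f_h$ from the rest, with $h=n^{-1/(2\check s+d)}$. Then $\hat f_h(x)\pm(\check Ah^{\check s}+z\hat\sigma)$ is valid and has length $O_p(n^{-s/(2s+d)})$.*

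This covers the condition of Giné–Nickl type $b_1h^s\le\sup_{\mathcal X}|E\hat f_h-f|\le b_2h^s$ for all small $h$, with $b_1,b_2,s>0$ all unknown. Tails with logarithmic factors and supersmooth functions lie outside our classes.

## 5 Examples

*Sums of uniform variables.* For the sum of $r\ge2$ independent uniform variables on $[0,1]$, we have $|\xi|^r|\phi(\xi)|=|2\sin(\xi/2)|^r$. The limiting ratio of our bound to the best envelope bound is the mean of $|\sin|^r$. It equals $1/2$ for $r=2$ and $4/(3\pi)\approx0.42$ for $r=3$, the two designs in Schennach's simulations. It tends to zero as $r$ grows.

*Fractional smoothness.* The gamma density with shape $s+1$ has $|\phi(\xi)|=(1+\xi^2)^{-(s+1)/2}$. It belongs to $\mathcal F^s_{1/(\pi s)}$ for every real $s>0$.

*Long gaps.* Let $p$ be a density on the line with compactly supported transform, and let $u_k=2^{2^k}$. For $k_0$ large,
$$f(y)=p(y)\Big(1+\sum_{k\ge k_0}u_k^{-s}\cos u_ky\Big)$$
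is a density. Its transform consists of disjoint weighted copies of that of $p$. Hence $u^s\Psi(u)$ approaches its upper limit just below each $u_k$, and Definition 1 holds with $m=3$, although $\liminf u^s\Psi(u)=0$. Our bound has order $h^s$. Since $\phi(u_k)=u_k^{-s}/2$, a pointwise power envelope gives at best order $h^{s-1}$, and no finite bound if $s\le1$.

## 6 Conclusion

Consistent estimation of a bias bound does not require an integer exponent or nearly periodic peaks in the Fourier transform. It suffices that the Fourier tail return to a power-law envelope within polynomial windows of unknown degree. For densities, the resulting equal-tailed interval has the best length constant attainable throughout that class, and longer windows make rate-optimal inference over a range of exponents impossible.

## References

Armstrong, T. B. (2021): "Adaptation bounds for confidence bands under self-similarity," *Bernoulli*, 27, 1348–1370.

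Armstrong, T. B., and M. Kolesár (2018): "Optimal inference in a class of regression models," *Econometrica*, 86, 655–683.

Armstrong, T. B., and M. Kolesár (2020): "Simple and honest confidence intervals in nonparametric regression," *Quantitative Economics*, 11, 1–39.

Bull, A. D. (2012): "Honest adaptive confidence bands and self-similar functions," *Electronic Journal of Statistics*, 6, 1490–1516.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014): "Anti-concentration and honest, adaptive confidence bands," *Annals of Statistics*, 42, 1787–1818.

Dembo, A., and Y. Peres (1994): "A topological criterion for hypothesis testing," *Annals of Statistics*, 22, 106–117.

Donoho, D. L. (1994): "Statistical estimation and optimal recovery," *Annals of Statistics*, 22, 238–270.

Giné, E., and R. Nickl (2010): "Confidence bands in density estimation," *Annals of Statistics*, 38, 1122–1170.

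Goldenshluger, A., and A. Nemirovski (1997): "On spatially adaptive estimation of nonparametric regression," *Mathematical Methods of Statistics*, 6, 135–170.

Hoffmann, M., and R. Nickl (2011): "On adaptive inference and confidence bands," *Annals of Statistics*, 39, 2383–2409.

Katznelson, Y. (2004): *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press.

Lepski, O. V. (1990): "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

Low, M. G. (1997): "On nonparametric confidence intervals," *Annals of Statistics*, 25, 2547–2554.

Picard, D., and K. Tribouley (2000): "Adaptive confidence interval for pointwise curve estimation," *Annals of Statistics*, 28, 298–335.

Schennach, S. M. (2015): "A bias bound approach to nonparametric inference," cemmap Working Paper CWP71/15.

Schennach, S. M. (2020): "A bias bound approach to non-parametric inference," *Review of Economic Studies*, 87, 2439–2472.

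## A Proofs

**Proof of Lemma 1.** We use two classical facts (Katznelson (2004), Chapter VI). A uniformly almost periodic function has a mean value, which is the limit of its averages over $[0,u]$. By Wiener's theorem, the squared modulus of the transform of a finite atomless measure has mean zero.

The function $P(\xi)=\sum_ja_je^{i\xi x_j}$ and its modulus are uniformly almost periodic, so $\bar A$ exists. Since $a_j$ is the mean of $P(\xi)e^{-i\xi x_j}$, we have $\bar A\ge|a_j|>0$. Wiener's theorem and the Cauchy–Schwarz inequality give $H(u):=\int_0^u\xi^{s+1}|\phi(\xi)|d\xi=\bar Au+o(u)$. As $|\phi|$ is even, integration by parts yields
$$\pi\Psi(u)=-u^{-s-1}H(u)+(s+1)\int_u^\infty\xi^{-s-2}H(\xi)d\xi=(\bar A/s+o(1))u^{-s}.\qquad\blacksquare$$

**Proof of Lemma 2.** The inequality in (1) follows from Fourier inversion. The identity follows from $1-\kappa(h\xi)=\nu((0,h|\xi|])$ and Fubini's theorem. Since $\nu$ is supported away from zero, $\Psi(w/h)\le(A+o(1))h^sw^{-s}$ uniformly on its support, with equality if $u^s\Psi(u)\to A$. ■

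For the estimation results, put
$$\Delta=(2\pi)^{-d}\int_{|\xi|\le\bar\xi_n}|\hat\phi-\phi|,\qquad g_n(t)=\ln\hat\Psi(e^t)+st .$$
We have $E\Delta\le\omega\bar\xi_n^d(E[Y^2]/n)^{1/2}=O(n^{-1/4})$. Hence the event $\{\Delta\le n^{-1/5}\}$ has probability approaching one. On it,
$$|\hat\Psi(u)-\Psi(u)|\le2n^{-1/5}+\Psi(\bar\xi_n)\qquad(1\le u\le\bar\xi_n).\tag{3}$$
The factor 2 is needed only for Corollary 3. Through the proof of Theorem 2 we work on this event, where all error bounds are deterministic.

If $J=[t_1,t_2]$, then $Q(c,J)-s=\min_J(c-g_n(t))/t$. The numerator has minimum $c-\max_Jg_n$. Therefore
$$Q(c,J)-s\text{ has the sign of }c-\max_Jg_n,\qquad|Q(c,J)-s|\le\frac{|c-\max_Jg_n|}{t_1}.\tag{4}$$

**Lemma 3** *If $f\in\mathcal G^s$, then eventually $T$ exists, $T\asymp\ln n$, and*
$$\sup_{[0,T]}|e^{g_n}-e^g|\to0,\qquad\sup_{[0,T^{1/2}]}|e^{\hat g}-e^g|\to0 .$$

**Proof.** Let $m$ be as in Definition 1. The function $g$ is finite, continuous and bounded above on $[0,\infty)$, so $\Psi(u)\le Cu^{-s}$ for $u\ge1$.

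Put $t_n=\ln n/(8(s+d))<\frac12\ln\bar\xi_n$. For a fixed $c>0$, some $t\in[t_n/m,t_n]$ has $\Psi(e^t)\ge cn^{-s/(8(s+d))}$. This is of larger order than both $n^{-1/8}$ and $\Psi(\bar\xi_n)\le Cn^{-s/(4d)}$. By (3), eventually $T\ge t_n/m$.

Next, (3) and monotonicity give $n^{-1/8}\le2\Psi(e^T)+2n^{-1/5}$, so $e^{sT}=O(n^{1/8})$. Also $e^{sT}\le\bar\xi_n^{s/2}$. Multiplying (3) by $u^s\le e^{sT}$ bounds the first supremum by $O(n^{1/8-1/5}+\bar\xi_n^{-s/2})$.

The interval $[T^{3/4},T]$ eventually contains $[T/m,T]$. The maximum of $g$ over it is therefore bounded, and so is that of $g_n$. By (4), $\tilde s-s=O(T^{-3/4})$. Hence $\hat g-g_n=O(T^{-1/4})$ on $[0,T^{1/2}]$. Since $e^{g_n}$ is bounded, the second claim follows. ■

We use Lemma 3 in the following form. Over subintervals of the respective ranges on which $\max g$ exceeds a fixed constant, $\max g_n-\max g$ and $\max\hat g-\max g$ tend to zero uniformly. In particular, $\hat G_m(t)\to G_m(t)$ for all fixed $m$ and $t$.

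**Proof of Theorem 1.** Write $a=\ln A$ and choose $m_0$ with $G_{m_0}(t)\to a$. Eventually
$$G_{m_0}(T^{1/4})\le\max_{[T^{1/4},T^{1/2}]}g\le\sup_{t\ge T^{1/4}}G_{m_0}(t).$$
Hence $\hat a\to a$, which proves the claim about $\hat A$.

Fix any $m,k$ and let $D_{m,k}=\sup_{t\ge k}|G_m(t)-a|$. We show that eventually $s\in I_{m,k}$.

If $D_{m,k}=\infty$, choose a fixed $t\ge k$ with $|G_m(t)-a|>2$. Then eventually $\hat D_{m,k}>1$ and $I_{m,k}=\mathbb R$.

If $D_{m,k}<\infty$, then $G_m$ is bounded below on $[k,\infty)$, so Lemma 3 gives $\hat D_{m,k}\to D_{m,k}$. By (4) and Lemma 3,
$$T|\hat s_m-s|\le m\Big|\hat a-\max_{[T/m,T]}g_n\Big|=m|a-G_m(T/m)|+o(1)\le m\hat D_{m,k}+o(1).$$
The last term is eventually below $1/k$, so again $s\in I_{m,k}$.

For every fixed $N$, the intersection over $m,k\le N$ is thus eventually nonempty. By Step 4, each fixed $I_{m,k}$ eventually contains $\hat s$ as well as $s$. Taking $m=m_0$ and $k$ so large that $D_{m_0,k}<1$, we obtain
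$$\limsup_nT|\hat s-s|\le2(m_0D_{m_0,k}+1/k).$$
The right side tends to zero as $k\to\infty$, and $T\asymp\ln n$. ■

**Proof of Theorem 2.** Let $l_m=\inf_{t\ge1}G_m(t)\in[-\infty,\infty)$. Lemma 3 gives $\ln\check A\to1+\sup_{t\ge0}g(t)$, and $\hat l_m\to l_m$ for each fixed $m$, also when $l_m=-\infty$.

The sequence $l_m$ is nondecreasing and eventually finite, so $l_{m_1}>-m_1$ for some $m_1$. Hence $\check m$ eventually lies in the finite set $\{m\le m_1:l_m>-\infty\}$. For each $m$ in this set,
$$\hat l_m-1-\max_{[T/m,T]}g_n=l_m-1-G_m(T/m)+o(1)$$
is bounded and eventually negative. By (4), $0\le s-\check s=O(1/T)$. Finally, $\Psi(u)\le e^{\sup g}u^{-s}\le\check Au^{-\check s}$ for $u\ge1$. ■

**Lemma 4** *Let Assumptions 1 and 3 hold. Suppose that $\hat f_h$ uses deterministic kernels whose transforms satisfy Assumption 2 and converge in $L^1$ to a $\kappa$ that also does. If $h\to0$ and $nh^d\to\infty$, then*
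$$\frac{\hat f_h(x)-E\hat f_h(x)}\sigma\Rightarrow N(0,1),\qquad\sigma^2=\frac{v(x)\|K\|_2^2}{nh^d}.$$

**Proof.** The kernels $K^{(n)}$ are uniformly bounded and converge to $K$ in $L^2$. For $Z=Yh^{-d}K^{(n)}((x-X)/h)$ we have $|EZ|\le\Psi(0)$ and
$$h^dE[Z^2]=\int K^{(n)}(y)^2v(x-hy)\,dy\to v(x)\|K\|_2^2,\qquad E|Z|^{2+\epsilon}=O(h^{-d(1+\epsilon)}).$$
The Lyapunov ratio is $O((nh^d)^{-\epsilon/2})$, which tends to zero. ■

**Proof of Theorem 3.** Given the normal limit and $\hat\sigma/\sigma\to1$ in probability, an interval with bias allowance $\hat b$ is valid as soon as $b(h)\le\hat b+o_p(\sigma)$.

(i) Here $|\ln h|=O(\ln n)$ and $h^s=O(\sigma)$. Lemma 2, Theorem 1 and the continuity of $c_\kappa$ give $b(h)\le\hat b+o_p(h^s)$. Lemma 4 gives the normal limit.

(ii) For the kernel $K_q$, we have $\nu(dw)=(q+d)w^{-q-d-1}dw$ on $[1,\infty)$. Direct integration gives
$$c_{\kappa_q}(s)=\frac{q+d}{q+d+s},\qquad\|K_s\|_2^2=\frac{2\omega(s+d)}{2s+d},\qquad K_s(0)=\frac{\omega(s+d)}s.\tag{5}$$
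At $h=h_n(A,s,v)$, it follows that
$$z\Big(\frac{v\|K_s\|_2^2}{nh^d}\Big)^{1/2}=\frac{2s}dAc_{\kappa_s}(s)h^s,\qquad\frac{\ell_n(A,s,v)}2=\Big(1+\frac{2s}d\Big)Ac_{\kappa_s}(s)h^s .$$
So $\hat{\mathcal I}$ has half-length $\hat b+z\hat\sigma$, where $\hat h=h_n(\hat A,\hat s,\hat v)$, $\hat b=\hat Ac_{\kappa_{\hat s}}(\hat s)\hat h^{\hat s}$ and $\hat b/\hat\sigma=O_p(1)$.

The logarithm of the pilot size is asymptotic to $\ln n$. Theorem 1 therefore gives $\hat h/h_n(A,s,v(x))\to1$ and $\hat h^{\hat s-s}\to1$ in probability. This proves the length statement. By (1), the bias conditional on the pilot is at most
$$(A+o_p(1))c_{\kappa_{\hat s}}(s)\hat h^s=(1+o_p(1))\hat b .$$
Every subsequence has a further subsequence along which the pilot quantities converge almost surely. Along it, Lemma 4 applies conditionally on the pilot, with $n(1-o(1))$ observations. This gives the normal limit.

(iii) By Theorem 2, with probability approaching one, $b(h)\le\check Ac_{\kappa_{\check s}}(\check s)h^{\check s}$ for all $h\le1$. With the same probability, the bandwidth and the length are within constant factors of $n^{-1/(2s+d)}$ and $n^{-s/(2s+d)}$ respectively. The conditioning argument in (ii) completes the proof. ■

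**Proof of Corollary 1.** It suffices to treat sequences of densities in the family along which $(A,s,f(x))$ converges. Since $\Psi(0)\le\omega e^d+\Psi(e)$, the constants in Lemma 3 are uniform. Hence $\hat a-\ln A\to0$ and, by (4), $T|\hat s_m-s|\le m\varepsilon(T/m)+o(1)$.

The densities are uniformly bounded. They are also equicontinuous, because $|f(y)-f(y')|\le u|y-y'|\Psi(0)+2\Psi(u)$ for every $u$. So Lemma 4 holds along such sequences. So does the bound $\Psi(u)\le(A+o(1))u^{-s}$ as $u\to\infty$. The proof of Theorem 3(ii) now applies unchanged. ■

We turn to the lower bounds. Translation does not change $|\phi|$, so take $x=0$. Let $p$ be the product of $d$ copies of the univariate density proportional to
$$\frac{\sin^4y}{y^4}+\frac{\sin^4(y-\pi/2)}{(y-\pi/2)^4}.$$
Its transform $\phi_p$ has compact support, and $p(y)\ge c(1+|y|)^{-4d}$ for some $c>0$. Put $\|w\|_*=\sup|w|/p$. The set $\mathcal P$ of continuous densities with $\|f-p\|_*\le1/2$ is complete for this norm.

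Let $\chi$ be smooth and nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. Put
$$B_q=\frac{qA}{\omega d},\qquad e_q(\xi)=B_q|\xi|^{-q-d},\qquad\text{so that}\quad(2\pi)^{-d}\int_{|\xi|>u}e_q=Au^{-q}.$$

**Lemma 5** *Let $\theta$ be smooth, satisfy $\theta(-\xi)=\overline{\theta(\xi)}$, and vanish for $|\xi|\le u$, where $u\ge1$. Suppose that its partial derivatives of each order $j\le4d$ are bounded by $M|\xi|^{-q-d-j}$, where $q\ge q_0>0$. Then its inverse transform $w$ is real and continuous, $\int w=0$, and*
$$\|w\|_*\le Cu^{-q},\qquad\int w^2/p\le Cu^{-2q-d},$$
*where $C$ depends only on $M$, $q_0$ and $d$.*

**Proof.** Integrating $|\theta|$ and $|\partial_j^{4d}\theta|$ gives $|w(y)|\le Cu^{-q}$ and $|y_j|^{4d}|w(y)|\le Cu^{-q-4d}$. Thus $|w(y)|\le Cu^{-q}(1+u|y|)^{-4d}$. This gives the bound on $\|w\|_*$, and also $\|w\|_1\le Cu^{-q-d}$. Finally, $\int w=\theta(0)=0$ and $\int w^2/p\le\|w\|_*\|w\|_1$. ■

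**Lemma 6** *For positive densities put $V(f',f)=\int(f'-f)^2/f$. Let $E$ be any event determined by $n$ observations.*

*(a) $P_{f'}[E]\le(e^{nV}P_f[E])^{1/2}$ and $|P_{f'}[E]-P_f[E]|\le(e^{nV}-1)^{1/2}$.*

*(b) If $f,f',E$ depend on $n$, $\sup|f'/f-1|\to0$ and $\limsup nV\le4\tau^2$ with $\tau\ge0$, then $\liminf(P_f[E]+P_{f'}[E^c])\ge2\Phi(-\tau)$.*

**Proof.** The likelihood ratio $\mathcal L$ has second moment $(1+V)^n$ under $f$, so (a) follows from the Cauchy–Schwarz inequality.

For (b), pass to a subsequence with $nV\to4\tau_0^2$, where $0\le\tau_0\le\tau$. Put $W_j=f'(X_j)/f(X_j)-1$. Under $f$ these variables are centered and uniformly small. Hence $\sum W_j\Rightarrow N(0,4\tau_0^2)$ and $\sum W_j^2\to4\tau_0^2$ in probability. It follows that $\ln\mathcal L\Rightarrow N(-2\tau_0^2,4\tau_0^2)$. The sum of the two probabilities is at least $E_f\min\{1,\mathcal L\}$, which tends to $2\Phi(-\tau_0)$. ■

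For a given interval procedure, an *error probability* means $P_f[L_n>f(0)]$, $P_f[R_n<f(0)]$, or their sum.

**Lemma 7** *Suppose that $f_k\in\mathcal P$ and $n_k$ are chosen successively so that an error probability at $(f_k,n_k)$ exceeds $c_k$. If each $\|f_{k+1}-f_k\|_*$ is small enough, given the earlier choices, then $f_k$ converges to some $f\in\mathcal P$, and the same error probability at $(f,n_k)$ exceeds $c_k$ for every $k$.*

**Proof.** If $\|f'-f\|_*\le\delta$, then $P_{f'}[L_n>f'(0)]\ge P_f[L_n>f(0)+\delta p(0)]-n\delta$, and similarly for $R_n$. So each error probability is lower semicontinuous for fixed $n$. The $k$th inequality therefore holds on a ball of some radius $r_k>0$ around $f_k$. It suffices to require $\|f_{j+1}-f_j\|_*<2^{-j}\min_{k\le j}r_k$ for all $j\ge1$. ■

**Proof of Theorem 4.** Choose $\delta\in(0,1/2)$ with $(1-\delta)^{s+1}>(1-\eta)(1+\delta)$. Write $h_n$ and $\ell_n$ for the values of (2) at $(\lambda A,s,p(0))$. By (5),
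$$n(\lambda B_s)^2h_n^{2s+d}\|K_s\|_2^2=z^2p(0),\qquad2\lambda B_sh_n^sK_s(0)=\ell_n.\tag{6}$$

*Step 1: a smooth approximation to $\kappa_s$.* Let $\zeta$ be smooth, odd and homogeneous of degree zero on $\mathbb R^d\setminus\{0\}$, with $|\zeta|\le1$. Let $\vartheta\in C_c^\infty(0,\infty)$ satisfy $0\le\vartheta(r)\le\arcsin\min\{r^{s+d},1\}$. Put
$$\theta(\xi)=-i|\xi|^{-s-d}e^{i\pi\zeta(\xi)/2}\sin\big(\zeta(\xi)\vartheta(|\xi|)\big).$$
Its inverse transform $w$ is a real Schwartz function, and $|\theta|\le\kappa_s$. As $\zeta$ approaches $\operatorname{sgn}\xi_1$ and $\vartheta$ approaches its upper bound, $\theta\to\kappa_s$ almost everywhere. By dominated convergence we can fix $\zeta$ and $\vartheta$ so that
$$\|w\|_2\le\|K_s\|_2,\qquad w(0)\ge(1-\delta)K_s(0).$$

*Step 2: a family of densities.* Let $\gamma\in C_c^\infty(0,\infty)$ take values in $[0,1]$ and equal one on the support of $\vartheta$. Put
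$$F_\pm(\xi)=\big(1+(\lambda-1)\gamma(|\xi|)\big)e^{\mp i\zeta(\xi)\vartheta(|\xi|)},$$
and consider the transforms
$$\phi(\xi)=\phi_p(\xi)+e_s(\xi)\chi(|\xi|/u_0)e^{i\pi\zeta(\xi)/2}\prod_{k\ge1}F_{\sigma_k}(\xi/u_k).\tag{7}$$
The product may be empty, finite or infinite, and the $\sigma_k$ are signs. The $u_k$ increase so fast that the supports of $\gamma(\cdot/u_k)$ lie in disjoint closed subintervals of $(2u_0,\infty)$.

Near each $\xi$ at most one factor differs from one. So Lemma 5 applies to the second term of (7), with a constant independent of $u_0$ and of the product. Fix $u_0$ beyond the support of $\phi_p$, and so large that every (7) is the transform of a density with $\|f-p\|_*\le\delta$.

All these densities satisfy $A\le u^s\Psi(u)\le\lambda A$ for $u\ge2u_0$, so the interval is valid at each of them. Finite products have $\Psi(u)=Au^{-s}$ for large $u$. If $\lambda=1$, all have the same modulus $|\phi|$.

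Suppose that the conclusion fails at every finite product $f$. Since $\lambda^{d/(2s+d)}\ell_n(A,s,f(0))\le(1+\delta)\ell_n$, each such $f$ then satisfies
$$P_f\big[R_n-L_n\ge(1-\delta)^{s+1}\ell_n\big]\to0.\tag{8}$$

*Step 3: adding one factor.* Fix a finite product $f$. For large $n$, put $u=1/((1-\delta)h_n)$ and obtain $f_\pm$ by appending the factor $F_\pm(\xi/u)$. By Lemma 5, $\|f_\pm-f\|_*\to0$ and $nV(f_\pm,f)=O(nu^{-2s-d})=O(1)$. Moreover,
$$f_+(y)-f_-(y)=2\lambda B_su^{-s}w(uy).$$
By (6), $f_+(0)-f_-(0)\ge(1-\delta)^{s+1}\ell_n$. Thus (8) and Lemma 6(a) give
$$P_{f_+}[R_n-L_n\ge f_+(0)-f_-(0)]\to0.\tag{9}$$
Using $f_-\ge(1-\delta)p$, dominated convergence and (6), we also have
$$nV(f_+,f_-)\le\frac{4n(\lambda B_s)^2u^{-2s-d}}{1-\delta}\int\frac{w(y)^2}{p(y/u)}dy\le4\tau^2+o(1),\qquad\tau:=z(1-\delta)^{(2s+d-1)/2}<z .$$

Apply Lemma 6(b) to $E=\{L_n>f_-(0)\}$. On $E^c$, either $R_n<f_+(0)$ or the event in (9) occurs. Therefore
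$$P_{f_-}[L_n>f_-(0)]+P_{f_+}[R_n<f_+(0)]\ge2\Phi(-\tau)-o(1).$$
Fix $c\in(\alpha/2,\Phi(-\tau))$, which does not depend on $f$. For every large $n$, one of these two probabilities exceeds $c$.

*Step 4: iteration.* Start from the empty product and apply Step 3 repeatedly. Each time, keep a sign whose error probability exceeds $c$, and take $n_k>n_{k-1}$ large enough for Lemma 7. The limit is a density of the form (7). At every $n_k$, one of its two tail error probabilities exceeds $c>\alpha/2$. This contradicts validity. ■

**Proof of Theorem 5.** If $\Gamma(t)\le mt$ for large $t$, the densities in question belong to $\bigcup_s\mathcal F_A^s$, and Theorem 3(ii) applies.

Now let $\limsup\Gamma(t)/t=\infty$, and suppose that intervals with both properties exist. Fix $s_*<s_0$ in $\mathcal S$. We construct densities $f_k$ with transforms
$$\phi_0=\phi_p+e_{s_0}\chi(|\cdot|/u_0),\qquad\phi_k=\phi_{k-1}+(e_{s_k}-e_{s_{k-1}})\chi(|\cdot|/u_k),$$
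where $s_k$ decreases within $[s_*,s_0]$ and $u_k>2u_{k-1}$. Then $\phi_k=e_{s_k}$ for $|\xi|\ge2u_k$, so each $f_k$ belongs to the class. By Lemma 5, we may choose $u_0\ge1$ beyond the support of $\phi_p$ with $\|f_0-p\|_*\le1/4$.

*Step 1: choice of $f_k$.* Given $f_{k-1}$, write $q=s_{k-1}$. By the two assumed properties, there is a $C_k$ such that the event
$$E_n=\{L_n\le f_{k-1}(0)\le R_n,\ \ R_n-L_n\le C_kn^{-q/(2q+d)}\}$$
has probability greater than $1-\alpha-1/k$ under $f_{k-1}$ for all large $n$. Choose $\Lambda\ge1$ with
$$A(2^{-s_0}-e^{-\Lambda})>kC_ke^{-d\Lambda/(2q+d)}.\tag{10}$$
There are arbitrarily large $\tau_k$ with $\Gamma(\tau_k)\ge2^{k+1}\Lambda\tau_k$. For such a value set
$$\ln u_k=2^k\Lambda\tau_k,\qquad s_k=q-2^{-k}/\tau_k,\qquad n_k=\lceil k^{-2}u_k^{2s_k+d}\rceil .$$
We require $\tau_k>\max\{\ln(2u_{k-1}),1/(s_0-s_*)\}$. This makes the $\tau_k$ increase and keeps $s_k\ge s_*$.

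Lemma 5 gives $\|f_k-f_{k-1}\|_*\le Cu_k^{-s_*}$ and, for large $\tau_k$, $n_kV(f_k,f_{k-1})\le C/k^2$, with $C$ independent of $k$. Take $\tau_k$ so large that $n_k>n_{k-1}$, the bound on the probability of $E_{n_k}$ applies, and $\|f_k-f_{k-1}\|_*$ is below $2^{-k-2}$ and small enough for Lemma 7.

*Step 2: failure of coverage.* Since $u_k^{q-s_k}=e^\Lambda$,
$$f_k(0)-f_{k-1}(0)\ge A(2u_k)^{-s_k}-Au_k^{-q}\ge A(2^{-s_0}-e^{-\Lambda})u_k^{-s_k},$$
whereas
$$n_k^{-q/(2q+d)}\le ke^{-d\Lambda/(2q+d)}u_k^{-s_k}.$$
By (10), the interval misses $f_k(0)$ on $E_{n_k}$. By Lemma 6(a), its noncoverage probability under $f_k$ exceeds $1-\alpha-1/k-(e^{C/k^2}-1)^{1/2}$. Lemma 7 gives a limit $f$ with
$$\limsup_kP_f[L_{n_k}\le f(0)\le R_{n_k}]\le\alpha<1-\alpha .$$

*Step 3: the limit belongs to the class.* Let $s=\lim s_k\in\mathcal S$. The transform $\phi$ of $f$ equals $e_{s_k}$ for $2u_k\le|\xi|\le u_{k+1}$. It is a convex combination of $e_{s_{k-1}}$ and $e_{s_k}$ for $u_k\le|\xi|\le2u_k$. Since $s_k\downarrow s$, we have $|\phi|\le(1+o(1))e_s$ at infinity, so $\limsup g\le\ln A$.

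For $t\in J_k:=[\ln(2u_k),\tau_{k+1}]$, we have $\Psi(e^t)\ge A(e^{-s_kt}-u_{k+1}^{-s_k})$. Also $\ln u_{k+1}-t\ge\tau_{k+1}$ and
$$(s_k-s)t\le\tau_{k+1}\sum_{j>k}2^{-j}/\tau_j\le2^{-k}.$$
Hence, on $J_k$,
$$g(t)\ge\ln A-2^{-k}+\ln(1-e^{-s\tau_{k+1}}).$$
If $t$ lies in the gap between $J_{k-1}$ and $J_k$, then $\Gamma(t)\ge\Gamma(\tau_k)\ge2\ln u_k\ge\ln(2u_k)$, so $[t,\Gamma(t)]$ meets $J_k$. Thus $\max_{[t,\Gamma(t)]}g\to\ln A$. The density $f$ belongs to the class, and Step 2 contradicts the assumed coverage. ■

**Proof of Corollary 2.** Let $\rho=E[Y|X=x]$. The quantity $\hat f_{1,h}(x)(\hat\rho-\rho)$ is the kernel estimator for the response $Y-\rho$, whose target at $x$ is zero. This response satisfies Assumptions 1 and 3, with $v(x)=\mathrm{Var}[Y|X=x]f_X(x)$. Its bias is at most $b_Y(h)+|\rho|b_1(h)$. Since $\hat\rho\to\rho$ and $\hat f_{1,h}(x)\to f_X(x)>0$ in probability, the proof of Theorem 3(i) applies. ■

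**Proof of Corollary 3.** Beyond Definition 1, the proofs of Theorems 1 and 2 use only (3) and the fact that the two tail functions are continuous and nonincreasing. Both $\beta$ and $\hat\beta$ are nonincreasing. They are continuous because $h\mapsto\kappa(h\,\cdot)$ is continuous in $L^1$.

For $h\ge1/\bar\xi_n$, the support condition on $\kappa$ gives $\sup|\hat f_h-E\hat f_h|\le\Delta$. The triangle inequality then yields $|\hat\beta(u)-\beta(u)|\le2\Delta+\beta(\bar\xi_n)$, which is (3).

With probability approaching one, the bias at $x$ is therefore at most $\beta(1/h)\le\check Ah^{\check s}$. Lemma 4 still holds for the fixed kernel, with $|EZ|\le|f(x)|+\beta(1)$. Validity and the length bound follow as in Theorem 3(iii). ■
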